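# Where the positive part is continuous in a Hilbert lattice. Application to the projection on the positive cone

Claude

*Autonomous unpublished manuscript*

## Introduction and notations.

By a *reflexive lattice* we mean a real reflexive Banach space $X$ which is a vector lattice with closed positive cone $K$. If the space is a Hilbert space, we call it $H$ and speak, as Haraux does in [7], of a *Hilbert lattice*. No other relation between norm and order is assumed. In particular the norm need not be monotone, and $H^1(\Omega)$ is an example. We write $\|x\|$ for the norm, $|x|=x^++x^-$, and $a^d=\{x:\ |x|\wedge|a|=0\}$. Unless otherwise stated, continuity refers to the norm.

A *character* is a linear form $\delta\neq0$ such that $\delta(x^+)=\delta(x)^+$ for all $x$. The elements "vanishing near $\delta$" form an order ideal
$$J_\delta=\bigcup_{\delta(g)\neq0}g^d\subset\ker\delta .$$
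We say that $\delta$ *admits synthesis* if $J_\delta$ is dense in $\ker\delta$.

In a Hilbert lattice, let $P$ be the projection on $K$. For $u\in K$ and $v\in H$ we put
$$S_K(u)=K+\mathbb Ru,\qquad \Sigma_K(v)=\overline{S_K(Pv)}\cap[v-Pv]^\perp .$$
The cone is *polyhedric* if $S_K(Pv)\cap[v-Pv]^\perp$ is dense in $\Sigma_K(v)$ for all $v$. By [7, Theorem 1 and Lemma 1] (see also Mignot [11]), this density at a given $v$ implies
$$\forall z\in H,\qquad P(v+tz)=Pv+t\operatorname{Proj}_{\Sigma_K(v)}(z)+o(t)\quad(t\searrow0).\tag{1}$$

Haraux assumes that the positive part is *bounded*: $\|x^+\|\le M\|x\|$. He deduces that $K$ is polyhedric and that $x\mapsto x^+$ is continuous into the weak topology. He obtains strong continuity when $\langle x^+,x^-\rangle=0$ for all $x$. We ask what the order alone gives. *If nothing is assumed about $x\mapsto x^+$, what can its set of discontinuities be, and what remains of* (1)?

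The first question is answered in § I.

THEOREM. *In a reflexive lattice, the points of discontinuity of $x\mapsto x^+$ form a finite, possibly empty, union of closed hyperplanes $\ker\delta_1,\dots,\ker\delta_l$, where the $\delta_i$ are characters. In particular, if the positive part is bounded, or if there is no character, it is continuous everywhere.*

Strong continuity was known for special classes of spaces: Dirichlet spaces (Ancona [2]), $W^{1,p}$ (Marcus and Mizel [10]), and energy spaces of certain nonlinear Dirichlet forms (Claus [6]). For norms with $\|\,|x|\,\|=\|x\|$, see also [4]. The abstract theory of polyhedric sets, as developed by Wachsmuth [15], takes continuity into the weak topology as a hypothesis.

The second question is answered in § II.

THEOREM. *In a Hilbert lattice,* (1) *holds at every $v$ such that $Pv$ lies on none of these hyperplanes. It holds at every $v\in H$ if and only if $K$ is polyhedric, and this happens if and only if $\delta_1,\dots,\delta_l$ admit synthesis.*

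In § III we turn to function spaces. We obtain the continuity of $u\mapsto|u|$ in $H^s(\mathbb R^N)$ for $1<s<3/2$, which Musina and Nazarov [12] state as an open problem. We also construct two Hilbert lattices with unbounded positive part. In the first, $K$ is polyhedric. In the second, $P$ fails to have a directional derivative.

## I. The points of continuity of the positive part.

In this section $X$ is a reflexive lattice. Since $K$ is closed, $X$ is archimedean. The ideal generated by finitely many elements is therefore isomorphic to a vector lattice of real functions (the Kakutani–Krein–Yosida representation, see [9]). So relations between finitely many elements may be checked "pointwise", and we shall do so. We set
$$D_x(h)=(x+h)^+-x^+,$$
$$T_gx=(x\wedge g)\vee(-g)=(x+g)^+-(x-g)^+-g\qquad(g\in K).$$
If $\delta$ is a character, the disjointness of $y^+$ and $y^-$ gives
$$\delta(y)<0\ \Longrightarrow\ y^+\in J_\delta .\tag{2}$$

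LEMMA 1. a) *There is a constant $C$ such that for each $x$ one can choose $\hat x\ge|x|$ with $\|\hat x\|\le C\|x\|$. Every sequence tending to $0$ has a subsequence $(h_n)$ with $|h_n|\le f/n$ for some $f\in K$. Positive linear forms are continuous.*

b) *If $x_n\to x$ and $(x_n^+)$ is bounded, then $x_n^+\rightharpoonup x^+$.*

c) *Let $Y$ be a vector subspace of $X$. The points $x\in Y$ such that the positive part is bounded on a neighbourhood of $x$ in $\overline Y$ are dense in $Y$.*

PROOF. a) The cone is closed and generating. By the Krein–Šmulian theorem [1, Theorem 2.37], $x=a-b$ with $a,b\in K$ and $\|a\|+\|b\|\le C\|x\|$. Take $\hat x=a+b$. For a subsequence with $\|h_n\|\le2^{-n}$, take $f=\sum n\hat h_n$. A positive form $\mu$ then satisfies $|\mu(h_n)|\le\mu(f)/n$, whence its continuity.

b) We have $\pm(x_n^+-x^+)\le\widehat{x_n-x}\to0$. As $K$ is weakly closed, $x^+$ is the only possible weak limit point of $(x_n^+)$.

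c) By b), the sets $\{x\in\overline Y:\|x^+\|\le m\}$ are closed. By Baire's theorem, the union of their interiors in $\overline Y$ is a dense open subset of $\overline Y$. Its trace on $Y$ is dense in $Y$. ∎

Let $G$ be the set of points of $X$ near which the positive part is bounded. It is open and dense, and it contains every point of continuity.

PROPOSITION 1. *The positive part is continuous at every point of $G$.*

PROOF. Suppose that $\|y^+\|\le m$ for $\|y-x\|\le2r$, and let $h_n\to0$. It suffices to show that $D_x(h_n)\to0$ along a subsequence, so we may assume $|h_n|\le f/n$. The idea is to multiply $x$ by a large number near its zeros, while changing it very little in norm.

Fix $N\ge1$. By Lemma 1 b), $T_{f/k}x\rightharpoonup0$ as $k\to\infty$. Mazur's lemma gives an integer $k_0$ and a convex combination $z$ of the $T_{f/k}x$, $k\le k_0$, with $\|z\|\le r/N$. Put
$$g=f/k_0,\qquad y=x+(N-1)z .$$
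Then $\|y-x\|\le r$, and we claim that
$$|h|\le g\ \Longrightarrow\ D_y(Nh)=N\,D_x(h).\tag{3}$$
Where $|x|\le g$, we have $z=x$ and $y=Nx$, so the two sides agree. Where $x>g$, we have $z\ge g$ and $y\ge Ng$, so both equal $Nh$. Where $x<-g$, we have $y\le-Ng$, and both vanish.

For large $n$ we have $|h_n|\le g$ and $N\|h_n\|\le r$. Then (3) gives $\|D_x(h_n)\|\le2m/N$. Since $N$ is arbitrary, $D_x(h_n)\to0$. ∎

COROLLARY 1. *In a reflexive lattice, the positive part is continuous if and only if it is bounded.*

Indeed, boundedness gives $G=X$, and continuity at $0$ gives boundedness by homogeneity.

REMARK 1. In the proof of Proposition 1, reflexivity serves only to obtain $T_{f/k}x\rightharpoonup0$. Now let $X$ be any Banach space with a closed lattice cone, and suppose that $x_n\to x$ implies $x_n^+\rightharpoonup x^+$. Then the positive part is locally bounded and the same proof applies. So this strong-weak continuity is always equivalent to strong continuity.

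To describe $G$ in general, we introduce the ideal
$$J=\sum_{a\in G}a^d\qquad\text{(finite sums)}.$$

LEMMA 2. *If $g\in J$, the map $y\mapsto D_y(g)$ is continuous on $X$. Consequently $G+J=G$.*

PROOF. Since $D_y(g_1+g_2)=D_y(g_1)+D_{y+g_1}(g_2)$, we may suppose that $g\in a^d$ with $a\in G$. As $a$ vanishes wherever $g$ does not,
$$\varepsilon D_y(g)=D_{a+\varepsilon y}(\varepsilon g)\qquad(\varepsilon>0).$$
Given $y_0$, choose $\varepsilon$ so small that $a+\varepsilon y_0$ and $a+\varepsilon y_0+\varepsilon g$ lie in $G$. By Proposition 1, the right side is continuous at $y=y_0$. The last assertion follows from $(y+g)^+=y^++D_y(g)$. ∎

LEMMA 3. *For $x\in X$, the following are equivalent:*

i) *$x\in G$;*

ii) *for every $f\in K$ there is $t>0$ with $(tf-|x|)^+\in J$;*

iii) *the ideal generated by $J$ and $x$ is $X$.*

PROOF. Both ii) and iii) say that each $f\in K$ satisfies $tf\le|x|+j$ for some $t>0$ and $j\in J\cap K$.

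Let $x\in G$ and $f\in K$. By Proposition 1, $T_{tf}x\to0$ as $t\searrow0$. So $x-T_{tf}x\in G$ for small $t$. This element is disjoint from $(tf-|x|)^+$, which proves ii).

Conversely, assume ii) and let $h_n\to0$. Choose $x_k\in G$ tending to $x$. After extracting subsequences, we have $|h_n|\le f/n$ and $|x-x_k|\le f/k$ for some $f\in K$. Take $t>0$ such that $g=(3tf-|x|)^+\in J$, and fix $k\ge1/t$. By Lemma 2,
$$y=x_k+T_g(x-x_k)\in G .$$
We have $|y-x|\le|x-x_k|\le tf$. Where $|x|\le2tf$, we have $g\ge tf$, hence $y=x$. Where $x>2tf$ we have $y>tf$, and where $x<-2tf$ we have $y<-tf$. It follows that $D_x(h)=D_y(h)$ whenever $|h|\le tf$. Thus $D_x(h_n)\to0$ along the subsequence, and $x$ is a point of continuity. ∎

THEOREM 1. *Let $X$ be a reflexive lattice. There are an integer $l\ge0$ and pairwise non-proportional characters $\delta_1,\dots,\delta_l$ such that $x\mapsto x^+$ is continuous at $x$ if and only if*
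$$\delta_i(x)\ne0\qquad\text{for } i=1,\dots,l .$$
*At any other point, it is unbounded in every neighbourhood.*

PROOF. a) *The complement of $G$ is a union of hyperplanes.* By Lemma 3, $a\in G$ implies $|a|\in G$, so we can fix $e\in G\cap K$. Let $\Delta$ be the set of characters which vanish on $J$ and equal $1$ at $e$. We claim that
$$X\setminus G=\bigcup_{\delta\in\Delta}\ker\delta .\tag{4}$$
For $\delta\in\Delta$, the kernel is a proper ideal containing $J$, so it misses $G$ by Lemma 3.

Conversely, if $x\notin G$, then $J$ and $x$ generate a proper ideal. An ideal containing $J$ is proper exactly when it omits $e$. By Zorn's lemma, $J$ and $x$ therefore lie in a maximal proper ideal. Such an ideal is the kernel of a character [9, § 27], which we normalize at $e$. This proves (4).

b) *The set $\Delta$ is finite.* Some ball centred at $e$ misses all the kernels in (4), so $\Delta$ is bounded in $X^*$. Suppose that it is infinite. Then a sequence of distinct elements of $\Delta$ converges weakly to some $\eta$. The conditions defining $\Delta$ pass to pointwise limits, so $\eta\in\Delta$.

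Lemma 1 c), applied to $Y=J_\eta$, gives $x\in J_\eta$ and $r,m>0$ such that
$$\|(x+y)^+\|\le m\qquad\text{for } y\in J_\eta,\ \|y\|\le2r .\tag{5}$$
Take $g_0\in K$ disjoint from $x$ with $\eta(g_0)>0$, and then $\delta\in\Delta\setminus\{\eta\}$ with $\delta(g_0)>0$. The forms $\delta$ and $\eta$ are linearly independent and $G$ is dense, so there is $a\in G$ with $\eta(a)<0$ and $\delta(a)>1$. Put
$$g=g_0\wedge(a-e)^+,\qquad\lambda=1/\delta(g),\qquad b=e-\lambda g .$$
Since $\delta(b)=0$, we have $b\notin G$. Hence there is a sequence $h_n\to0$ with $\|(b+h_n)^+\|\to\infty$, and we may assume $|h_n|\le f/n$.

By Lemma 3, $j=(tf-e)^+\in J$ for some $t>0$. Put
$$e'=e+j=e\vee tf,\qquad g'=g_0\wedge(a-e')^+ .$$
Discarding finitely many $n$, we have $|e+h_n|\le2e'$. Since $0\le g-g'\le j$, we have $g-g'\in J$. Since $0\le g'\le a^+$, we have $g'\in J_\eta$ by (2).

Now let $y_n=D_a(\varepsilon(e+h_n))$. As $a$ is a point of continuity, we can fix $\varepsilon\in\,]0,\frac12]$ such that, for all $n$,
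$$\|y_n\|\le r,\qquad\eta\big(a+\varepsilon(e+h_n)\big)<0,\qquad\varepsilon\lambda\|g'\|\le r .$$
By (2), $y_n\in J_\eta$. Where $g'\ne0$, we have $x=0$ and $a>e'\ge\varepsilon|e+h_n|$, so that $x+y_n=\varepsilon(e+h_n)$. Therefore
$$\varepsilon D_{e+h_n}(-\lambda g')=D_{x+y_n}(-\varepsilon\lambda g'),$$
and by (5) this vector has norm at most $2m$. Finally,
$$(b+h_n)^+=(e+h_n)^++D_{e+h_n}(-\lambda g')+D_{e+h_n-\lambda g'}\big(\lambda(g'-g)\big).$$
The first term converges because $e\in G$, the second is bounded, and the third converges by Lemma 2. This contradicts the choice of $(h_n)$.

The theorem follows from a), b) and Proposition 1. ∎

We call $\delta_1,\dots,\delta_l$ the *singular characters* of $X$. They are determined up to order and positive factors, since a hyperplane contained in a finite union of hyperplanes is one of them.

COROLLARY 2. *In a reflexive lattice without characters, the positive part is bounded and continuous.*

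## II. Polyhedric lattice cones and the derivative of the projection.

We first show that the lattice operations behave well inside $\overline J$, although this subspace lies in every singular hyperplane. An intersection over an empty set of indices means $X$.

LEMMA 4. a) *We have $J=\bigcap_iJ_{\delta_i}=\bigcup_{a\in G\cap K}a^d$, and $\overline J=\bigcap_i\overline{J_{\delta_i}}$.*

b) *$\overline J$ is a sublattice, and the restriction of the positive part to $\overline J$ is continuous.*

PROOF. a) If $a\in G$, then $\delta_i(a)\ne0$, so $a^d\subset J_{\delta_i}$ for all $i$. Conversely, let $x$ be disjoint from elements $g_i\in K$ with $\delta_i(g_i)>0$. Then $x$ is disjoint from $\sum g_i\in G\cap K$. This proves the first two equalities.

For the last one, let $x\in\bigcap\overline{J_{\delta_i}}$. For $j\neq i$ choose $a_{ij}$ with $\delta_i(a_{ij})>0>\delta_j(a_{ij})$. Let $a_i$ be the infimum of $e$ and the $a_{ij}$, where $e\in G\cap K$. Then $\delta_i(a_i)>0>\delta_j(a_i)$ for $j\ne i$, so $a_i\in G$.

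Take small vectors $r_i$ with $x-r_i\in J_{\delta_i}$, and put $r_i'=D_{a_i}(r_i)$. By (2),
$$r_i'\in J_{\delta_j}\quad(j\ne i),\qquad r_i'-r_i=(a_i+r_i)^--a_i^-\in J_{\delta_i}.$$
Hence $x-\sum r_i'\in J$. Since $r_i'\to0$ as $r_i\to0$, we get $x\in\overline J$. The opposite inclusion is clear.

b) By Lemma 1 c), there is $x\in J$ such that $(x+y)^+$ is bounded for small $y\in\overline J$. By Lemma 2, so is $y^+=(x+y)^+-D_y(x)$. By homogeneity, $\|y^+\|\le M\|y\|$ on $\overline J$.

If $y_n\in J$ and $y_n\to y$, then $y_n^+\in J$, and $y_n^+\rightharpoonup y^+$ by Lemma 1 b). So $y^+\in\overline J$. Thus $\overline J$ is a reflexive lattice, and Corollary 1 applies to it. ∎

For the rest of this section, $X=H$ is a Hilbert lattice.

PROPOSITION 2. *Let $v\in H$ and $u=Pv$. Suppose that every singular character which vanishes at $u$ admits synthesis. Then $S_K(u)\cap[v-u]^\perp$ is dense in $\Sigma_K(v)$, and* (1) *holds at $v$. In particular this is so if $\delta_i(u)>0$ for all $i$.*

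PROOF. The form $\mu=\langle u-v,\cdot\rangle$ is positive and $\mu(u)=0$. So the ideal $I$ generated by $u$ lies in $S_K(u)\cap\ker\mu$.

Let $\phi\in\Sigma_K(v)$ and $w=\phi^-$. There are $\phi_n\to\phi$ and $\lambda_n\ge0$ with $\phi_n\ge-\lambda_nu$. Setting $k_n=\widehat{\phi_n-\phi}$, we get
$$0\le w\le\lambda_nu+k_n,\qquad k_n\to0 .\tag{6}$$
Thus every positive form which vanishes at $u$ vanishes at $w$. In particular $\phi^+=\phi+w\in K\cap\ker\mu$. As $\phi=\phi^+-w$, it remains to prove that $w\in\overline I$.

First let $x\in J$ satisfy $0\le x\le w$. By Lemma 4 a), $x$ is disjoint from some $a\in G\cap K$. We have $\delta_i(x-a)<0$ for all $i$, so $x-a\in G$, and
$$(x-a-k_n)^+\longrightarrow(x-a)^+=x .$$
By (6), $0\le(x-a-k_n)^+\le\lambda_nu$. Hence $x\in\overline I$.

Now choose $\lambda>0$ such that $\delta_i(w)<\lambda\delta_i(u)$ whenever $\delta_i(u)>0$, and put $w_1=(w-\lambda u)^+$. If $\delta_i(u)>0$, then $w_1\in J_{\delta_i}$ by (2). If $\delta_i(u)=0$, then $w_1\in\ker\delta_i=\overline{J_{\delta_i}}$. By Lemma 4, there are $x_k\in J$ tending to $w_1$, and $x_k^+\wedge w_1\to w_1$. These elements belong to $J$ and lie between $0$ and $w$. So $w_1\in\overline I$. Since $w-w_1=w\wedge\lambda u\in I$, we conclude that $w\in\overline I$. ∎

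For the converse we need two elementary estimates. We identify a character with the vector which represents it.

LEMMA 5. *Let $\delta$ be a character, $u\in K\cap\ker\delta$, $w\in\ker\delta$ and $v=u-\delta$. Then $Pv=u$. For $t>0$, define $r_t$ by $P(v-tw)=u-tw+tr_t$. Then*
$$0\le\delta(r_t)\le t\,\|w\|\,\|r_t\|,\tag{7}$$
$$u-tw+t\rho\in K\ \Longrightarrow\ \|r_t\|^2\le\frac{2\delta(\rho)}t+\|\rho\|^2 .\tag{8}$$

PROOF. For $k\in K$ we have $\langle v-u,k-u\rangle=-\delta(k)\le0$, so $Pv=u$. From $P(v-tw)\in K$ we get $\delta(r_t)\ge0$. The variational inequality for $P(v-tw)$, tested with $u$, reads $\langle-\delta-tr_t,\,w-r_t\rangle\le0$, and gives (7). Under the hypothesis of (8), the minimality of the distance gives $\|\delta+tr_t\|^2\le\|\delta+t\rho\|^2$. Expand and use $\delta(r_t)\ge0$. ∎

THEOREM 2. *For a Hilbert lattice $H$, the following are equivalent:*

i) *$K$ is polyhedric;*

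ii) *formula* (1) *holds at every $v\in H$;*

iii) *every character admits synthesis;*

iv) *the singular characters $\delta_1,\dots,\delta_l$ admit synthesis.*

PROOF. The implication i) ⇒ ii) is Haraux's theorem, iii) ⇒ iv) is trivial, and iv) ⇒ i) is Proposition 2. Assume ii), and suppose that a character $\delta$ does not admit synthesis.

a) *Choice of a direction.* The space $E=\ker\delta$ is a Hilbert lattice. It is spanned by its positive elements, so there is $w_0\in E\cap K$ outside $\overline{J_\delta}$. Let $a$ be a point of continuity of the positive part of $E$. By Theorem 1 applied to $E$, so is $w=w_0+\varepsilon|a|$ for every $\varepsilon>0$. We take $\varepsilon$ so small that $w\notin\overline{J_\delta}$. Then there is $d>0$ such that
$$x^+\notin J_\delta\quad\text{for all } x\in W=\{w-m:\ m\in E,\ \|m\|\le2d\}.\tag{9}$$

b) *Choice of a point.* Take $e\in K$ with $\delta(e)=1$, and put
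$$u_n=(w-e/n)^+,\qquad g_n=(w-e/n)^-,\qquad C_n=\{x\in H:\ x^+\wedge g_n=0\}.$$
The set $C_n$ is a convex cone. It contains $u_1,\dots,u_n$, and with any element it contains all smaller ones. It is closed, because $0\le x^+\wedge g_n\le\widehat{x-x'}$ for all $x\in H$ and $x'\in C_n$.

Since $\delta(g_n)=1/n$, (9) shows that $C_n$ misses the weakly compact convex set $W$. The two sets are therefore at a positive distance, and there is $t_n\in\,]0,1/n[$ with
$$(W-t_ne)\cap C_n=\emptyset .\tag{10}$$
Choose $c_k>0$ with $c_k\|u_k\|\le2^{-k}d\min(t_1,\dots,t_k)$, and set
$$u=\sum_{k\ge1}c_ku_k\in K\cap E,\qquad v=u-\delta .$$

c) *The contradiction.* We have $-w+e/n\ge-u_n\ge-u/c_n$ and $\delta(w)=0$. So $-w\in\Sigma_K(v)$. In the notation of Lemma 5, ii) says that $r_t\to0$. For $t=t_n$, put
$$m=r_t-\delta(r_t)e+\frac1t\sum_{k>n}c_ku_k\in E .$$
If $n$ is large, then $\|m\|\le2d$, and $\delta(r_t)\le t$ by (7). The inequality $u-tw+tr_t\ge0$ now gives
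$$w-m-te\le\frac1t\sum_{k\le n}c_ku_k .$$
Hence $w-m-t_ne\in C_n$, contrary to (10). ∎

## III. Applications to function spaces, and counterexamples.

Let $\Omega$ be an open subset of $\mathbb R^N$. A reflexive Banach space which is continuously embedded in $L^1_{\rm loc}(\Omega)$ and stable under $u\mapsto|u|$ is a reflexive lattice for the usual order.

COROLLARY 3. *Let $1<p,q<\infty$ and $0<s<1+1/p$. Then $u\mapsto|u|$ is continuous from the real Besov space $B^s_{p,q}(\mathbb R^N)$ to itself. In particular, it is continuous in $H^s(\mathbb R^N)$ for $1<s<3/2$.*

PROOF. These spaces are reflexive and embed in $L^p$. By the theorem of Bourdaud–Meyer [5] and Oswald [13], they are stable under $u\mapsto|u|$, with $\|\,|u|\,\|\le C\|u\|$. Apply Corollary 1, and recall that $H^s=B^s_{2,2}$. ∎

For $1<s<3/2$, the result recorded in [12, Proposition 1] is continuity from $H^s$ to $H^\tau$ with $\tau<s$. The next statement needs no estimate at all.

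COROLLARY 4. *Let $X$ be a reflexive Banach space, continuously embedded in $L^1_{\rm loc}(\Omega)$, stable under $u\mapsto|u|$, and containing $\mathcal D(\Omega)$ as a dense subspace. Then $u\mapsto|u|$ is continuous on $X$ in each of the following cases:*

a) *no evaluation at a point of $\Omega$ is continuous on $\mathcal D(\Omega)$ for the norm of $X$;*

b) *$\Omega=\mathbb R^N$ and $X$ is invariant under translations.*

*If moreover $X$ is a Hilbert space, then in both cases $K$ is polyhedric and* (1) *holds everywhere.*

PROOF. A character $\delta$ restricts to a nonzero positive distribution, that is, to a measure. For nonnegative test functions $\varphi,\psi$ with disjoint supports, we have $\min(\delta(\varphi),\delta(\psi))=0$. So the measure is carried by one point. In case a), there is therefore no character.

In case b), translations are lattice automorphisms, and they are continuous by the closed graph theorem. They permute the singular hyperplanes. The corresponding finite subset of $\mathbb R^N$ is thus invariant under all translations, hence empty.

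The last assertion follows from Theorem 2. ∎

In the next two examples, functions of $\xi\in\,]0,1]$ are ordered pointwise, and
$$V=\{y\in H^1(0,1):\ y(0)=0\},\qquad\|y\|=\|y'\|_{L^2}.$$
For $y\in V$ we have $|y(\xi)|\le\sqrt\xi\,\|y\|$, and $y(\xi)=o(\sqrt\xi)$ as $\xi\to0$.

EXAMPLE 1. *A polyhedric cone with unbounded positive part.* Let $e(\xi)=2+\sin(1/\xi)$, and let $H=V\oplus\mathbb Re$ be the orthogonal sum, with $\|e\|=1$. Evaluations at points of $]0,1]$ are continuous, so $K$ is closed. If $\alpha\ne0$, then $y+\alpha e$ has the sign of $\alpha$ on an interval $]0,\xi_0]$, and the same interval serves for all nearby elements of $H$. It follows that $H$ is a lattice, that $\delta(y+\alpha e)=\alpha$ is a character, and that the positive part is locally bounded off $\ker\delta$.

For small $t>0$, the function $(\xi-te)^+$ belongs to $V$. Its derivative on $[3t,1]$ is $1+t\xi^{-2}\cos(1/\xi)$, whose $L^2$ norm on this interval is of order $t^{-1/2}$. So the positive part is unbounded, and by Theorem 1 its set of discontinuities is exactly $\ker\delta=V$.

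The ideal $J_\delta$ contains the elements of $V$ which vanish near $0$, so it is dense in $V$. By Theorem 2, $K$ is polyhedric. Haraux's hypothesis is thus neither automatic nor necessary. Products of copies of $H$ show that every $l\ge1$ occurs in Theorem 1.

EXAMPLE 2. *A lattice cone whose projection is not directionally differentiable.* Let $w(\xi)=\sqrt\xi$ and
$$H=H^1(0,1)+\mathbb Rw,\qquad\|\alpha+\beta w+y\|^2=\alpha^2+\beta^2+\|y\|^2\quad(y\in V).$$
If $(\alpha,\beta)\ne(0,0)$, the function $\alpha+\beta w+y$ has constant sign near $0$. So $H$ is again a Hilbert lattice. The character $\delta(x)=x(0)$ is represented by the constant function $1$, and
$$|x(\xi)-\delta(x)|\le\sqrt{2\xi}\,\|x\| .\tag{11}$$
Here $\overline{J_\delta}\subset V\ne\ker\delta$, so $K$ is not polyhedric. To see that the derivative itself can fail to exist, put
$$L(\xi)=\log\log(3/\xi),\qquad u(\xi)=\xi\Big(\frac12+100\sin^2L(\xi)\Big),\qquad v=u-1 .$$
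The function $u$ is lipschitzian, so $u\in V\cap K$ and Lemma 5 applies.

First let $t\to0$ along a sequence with $\sin L(t^2)=0$. Evaluate $u-tw+tr_t\ge0$ at $\xi=t^2$. With (7) and (11), we get
$$0\le t^2\Big(-\frac12+(1+\sqrt2)\|r_t\|\Big),$$
whence $\|r_t\|\ge1/5$.

Next let $t\to0$ along a sequence with $\cos L(t^2)=0$. On $[t^3,4t^2]$ we have
$$|L(\xi)-L(t^2)|\le\log\tfrac32+o(1)<\pi/4 .$$
So on this interval $u-tw\ge50\xi-t\sqrt\xi\ge-t^2/200$. For $\xi\le t^3$ we have $u-tw\ge-t^{5/2}$, and for $\xi\ge4t^2$ we have $u-tw\ge0$. For small $t$, (8) therefore applies with the constant $\rho=t/200$. It gives $\limsup\|r_t\|\le1/10$ along this sequence.

Thus $r_t$ has no limit, and $t\mapsto P(v-tw)$ is not strongly right-differentiable at $0$. For general convex sets this is known to happen already in the plane (Shapiro [14]). For lattice cones it requires infinite dimension, since in finite dimension they are polyhedral.

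EXAMPLE 3. *The limits of Corollary 1.* Reflexivity cannot be omitted. In the space of lipschitzian functions on $[0,1]$ the positive part is bounded, but $(\xi-t)^+-\xi$ has Lipschitz constant $1$ for all $t\in\,]0,1[$.

Nor does the corollary extend to all the bounded sublinear maps whose weak continuity is proved in [7, Theorem 3]. Let $t_n=2^{-n}$ and $\varepsilon_n=t_n^2/8$, and define $F:\mathbb R^2\to H^1(0,1)$ by
$$F(\alpha,\beta)(\xi)=\sup_{n\ge1}\Big[\alpha\big(\varepsilon_n\sin(\xi/\varepsilon_n)-t_n^2\big)+2\beta t_n\Big].$$
Each bracket is linear in $(\alpha,\beta)$, bounded by $|\alpha|+|\beta|$, and $|\alpha|$-lipschitzian in $\xi$. So $F$ is sublinear and bounded. We have $F(1,0)=0$. On the other hand, $(t_n-t_k)^2\ge\varepsilon_n+\varepsilon_k$ for $n\ne k$, so that
$$F(1,t_k)=t_k^2+\varepsilon_k\sin(\xi/\varepsilon_k),$$
which does not tend to $0$ in $H^1(0,1)$.

The argument of Lemma 1 b) is that of [7, Theorem 3], and the reduction to $\phi^-$ in Proposition 2 follows [7] and [11]. The idea of confining unboundedness to finitely many points comes from the theory of Banach algebras (Bade and Curtis [3], Katznelson [8]), from which the notion of synthesis is also borrowed.
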